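\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ttheta}{\widetilde{\theta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\diam}{D_{\max}}
\newcommand{\deq}{\triangleq}
\newcommand{\ave}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Tracking Regret Bound\\ for Dynamic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Hall and Willett's tracking regret bound
for Dynamic Mirror Descent, with the original hypotheses and constants. The
proof covers composite losses, general Bregman divergences, time-varying
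nonlinear dynamics and arbitrary non-increasing step sizes. Each round is
analyzed by comparing two values of one convex function, and the rounds
telescope because the potential is chosen to be nonpositive. The argument is
self-contained. It needs no subgradient optimality condition, no Bregman
three-point identity and no correction sum for the changing step size.
\end{abstract}

\section{Introduction}

A forecaster working on a data stream often has a model of how the
environment moves, but little reason to trust that model completely. Online
convex programming \citep{NY83,BT03,Zin03} offers guarantees that hold for
every data sequence. Its classical methods, however, make no use of a model
of the motion, and they compete only with comparators that move little.

\citet{HW13} addressed this with \emph{Dynamic Mirror Descent (DMD)}, which
applies a dynamical model after each mirror descent step. Their main theorem
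(Theorem~4 in their numbering) charges a comparator only for the motion that
the model fails to predict. Their proof starts from a subgradient optimality
condition, rewrites it with the three-point identity, and splits off three
remainder terms to be estimated separately. It then sums over time, with a
correction for the changing step size.

This paper proves the same theorem more directly, using two observations.
First, subtracting from the objective of a DMD step the divergence to its
own minimizer leaves a convex function with the same minimizer. The value of
this function at the minimizer controls the forecaster's loss, and its value
at any other point is controlled by the loss of that point. Second, once the
usual potential is shifted to be nonpositive, lowering the step size cannot
increase it, just as applying the dynamics cannot. Together these give one
inequality, Lemma~\ref{lem:main}, in which no comparator sequence appears.
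The whole argument consists of one paragraph in Section~\ref{sec:dmd} and
the proof of that lemma in Section~\ref{sec:proofs}.

\section{Problem formulation}

We keep the setting and notation of \citet{HW13}. Let
$\Theta\subset\mathbb{R}^d$ be closed and convex, and let $\|\cdot\|$ be a
norm with dual $\|\cdot\|_*$. In round $t$ the forecaster predicts
$\htheta_t\in\Theta$ and pays $\ell_t(\htheta_t)$. Here $\ell_t=f_t+r$ is
the sum of a convex data-fit term and a convex regularizer. We write
$\nabla f_t$ and $\nabla r$ for subgradients, so that
$\nabla\ell_t=\nabla f_t+\nabla r$ is a subgradient of $\ell_t$. A
\emph{dynamical model} is a sequence of maps $\Phi_t:\Theta\to\Theta$.

\begin{definition}[Regret and deviation]
For a comparator $\btheta_T=(\theta_1,\dots,\theta_T)\in\Theta^T$, extended
by an arbitrary point $\theta_{T+1}\in\Theta$, let
\[
R_T(\btheta_T)\deq\sum_{t=1}^T\bigl[\ell_t(\htheta_t)-\ell_t(\theta_t)\bigr],
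\qquad
V_\Phi(\btheta_T)\deq\sum_{t=1}^T\|\theta_{t+1}-\Phi_t(\theta_t)\|.
\]
\end{definition}

The geometry is given by a continuously differentiable function $\psi$ that
is $\sigma$-strongly convex on $\Theta$, where $\sigma>0$. Its Bregman
divergence therefore satisfies
\begin{equation}\label{eq:strong}
D(\theta\|\theta')\deq\psi(\theta)-\psi(\theta')
-\ave{\nabla\psi(\theta'),\theta-\theta'}
\;\ge\;\frac{\sigma}{2}\|\theta-\theta'\|^2 .
\end{equation}

\section{Tracking regret and its earlier analyses}

Bounds in terms of the comparator's path length, which is $V_\Phi$ when
every $\Phi_t$ is the identity, go back to \citet{HW01} and \citet{Zin03}.
Compact modern proofs exist for that case. \citet[Section~14.1.1]{Ora} treats
mirror descent with a constant step size, starting from a separately proved
one-step lemma. \citet{CO21} treat implicit updates with non-increasing step
sizes, using a subgradient at the new iterate, the three-point identity and
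summation by parts.

The theorem with dynamics reappears in the journal paper of \citet{HW15} and
has been extended in several directions. \citet{GS16} and \citet{JC23} give
general frameworks in which an arbitrary map follows the mirror step.
\citet{SJ18} treat networks of agents with linear dynamics. In the Euclidean
case, \citet{ZLZ18} obtain the optimal rate $O(\sqrt{T(1+V_\Phi)})$ by
aggregating copies of the algorithm with different constant step sizes.
These works aim at wider scope or better rates. For the full statement
considered here, the original proof is the simplest earlier one we know.

Our argument borrows from several sources. The way contractivity and the
bound on $\nabla\psi$ handle the dynamics is due to Hall and Willett. The
inequality $F(y)\le F(\theta)$ in Section~\ref{sec:proofs} is a
rearrangement of the proximal inequality of \citet[Lemma~3.2]{CT93}. We
prove it in one display, by the classical device of moving along a segment
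\citep[Chapter~II]{ET76}. Potential-function proofs for mirror descent are
surveyed by \citet{BG19}. Our shift of the potential does the job of
summation by parts, much as the sign of the prox-function does in dual
averaging \citep{Nes09}. What this paper contributes is the shorter proof
that these elementary devices give when combined.

\section{Dynamical models and a nonpositive potential}
\label{sec:dmd}

Starting from any $\htheta_1\in\Theta$, DMD takes a composite mirror descent
step \citep{DSST10} and then applies the model:
\begin{subequations}\label{eq:dmd}
\begin{align}
\ttheta_{t+1}&=\argmin_{\theta\in\Theta}\;
\eta_t\ave{\nabla f_t(\htheta_t),\theta}+\eta_t r(\theta)
+D(\theta\|\htheta_t),\label{eq:dmd1}\\
\htheta_{t+1}&=\Phi_t(\ttheta_{t+1}).\label{eq:dmd2}
\end{align}
\end{subequations}
Let $G_\ell$, $M$ and $\diam$ be constants such that, for all $t$ and all
$\theta,\theta'\in\Theta$,
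\[
\|\nabla\ell_t(\theta)\|_*\le G_\ell,\qquad
\|\nabla\psi(\theta)\|_*\le 2M,\qquad
D(\theta\|\theta')\le\diam .
\]
Gradients are measured in the dual norm, as \citet{HW15} make explicit.

\begin{theorem}[\citealp{HW13}]\label{thm:main}
Suppose that $\eta_1\ge\dots\ge\eta_{T+1}>0$ and that
\begin{equation}\label{eq:contract}
D(\Phi_t(\theta)\|\Phi_t(\theta'))\le D(\theta\|\theta')
\qquad\text{for all $t\le T$ and $\theta,\theta'\in\Theta$.}
\end{equation}
Then for every comparator the predictions \eqref{eq:dmd} satisfy
\[
R_T(\btheta_T)\le\frac{\diam}{\eta_{T+1}}
+\frac{4M}{\eta_T}V_\Phi(\btheta_T)
+\frac{G_\ell^2}{2\sigma}\sum_{t=1}^T\eta_t .
\]
\end{theorem}

Condition \eqref{eq:contract} is the hypothesis that Hall and Willett write
as $\Delta_{\Phi_t}\le0$. Choosing $\theta_{T+1}=\Phi_T(\theta_T)$ gives the
journal version of the theorem, in which the deviation is summed only to
$T-1$. Step sizes $\eta_t\propto1/\sqrt t$ give regret
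$O(\sqrt T\,[1+V_\Phi(\btheta_T)])$.

The proof uses the potential
\[
P_t(\theta)\deq\frac{D(\theta\|\htheta_t)-\diam}{\eta_t}
\;\in\;\Bigl[-\frac{\diam}{\eta_t},\,0\Bigr]
\]
and the following lemma, whose proof is in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:main}
Under the hypotheses of Theorem~\ref{thm:main}, for every $t\le T$ and every
$\theta\in\Theta$,
\[
\ell_t(\htheta_t)-\ell_t(\theta)\le
P_t(\theta)-P_{t+1}(\Phi_t(\theta))+\frac{\eta_tG_\ell^2}{2\sigma}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eta_{T+1}=\eta_T$, since this leaves the regret unchanged
and can only lower the bound. The gradient of $P_{t+1}$ is
$(\nabla\psi(\cdot)-\nabla\psi(\htheta_{t+1}))/\eta_{t+1}$, so $P_{t+1}$ is
$(4M/\eta_T)$-Lipschitz on $\Theta$. Take $\theta=\theta_t$ in the lemma,
use the Lipschitz bound to replace $\Phi_t(\theta_t)$ by $\theta_{t+1}$, and
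sum over $t$:
\[
R_T(\btheta_T)\le P_1(\theta_1)-P_{T+1}(\theta_{T+1})
+\frac{4M}{\eta_T}V_\Phi(\btheta_T)
+\frac{G_\ell^2}{2\sigma}\sum_{t=1}^T\eta_t .
\]
Finally, $P_1\le0$ and $-P_{T+1}\le\diam/\eta_{T+1}$.
\end{proof}

\section{Prediction on intervals and with other updates}

This section is not needed for Theorem~\ref{thm:main}. Since the lemma
refers to neither a comparator sequence nor a starting time, it also bounds
the regret on any interval, as is required when DMD is run with a family of
models \citep[Section~6]{HW13}. The charge for a single large deviation can
be capped as well.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for $1\le a\le b\le T$,
\[
\sum_{t=a}^b\bigl[\ell_t(\htheta_t)-\ell_t(\theta_t)\bigr]
\le\frac{\diam}{\eta_b}
+\sum_{t=a}^{b-1}
\frac{\min\{4M\|\theta_{t+1}-\Phi_t(\theta_t)\|,\,\diam\}}{\eta_{t+1}}
+\frac{G_\ell^2}{2\sigma}\sum_{t=a}^b\eta_t .
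\]
\end{corollary}

\begin{proof}
We may take $T=b$, $\eta_{b+1}=\eta_b$ and $\theta_{b+1}=\Phi_b(\theta_b)$.
Sum as above, starting from $t=a$. The function $P_{t+1}$ is
$(4M/\eta_{t+1})$-Lipschitz and its range has length at most
$\diam/\eta_{t+1}$, so each replacement costs at most the stated amount.
\end{proof}

The proof of the lemma sees the loss only through a convex surrogate $h$
satisfying \eqref{eq:sandwich} below. All the bounds therefore remain true
if \eqref{eq:dmd1} minimizes $\eta_t h+D(\cdot\|\htheta_t)$ for any such
$h$. This covers time-varying regularizers, the implicit update $h=\ell_t$
studied by \citet{CO21}, and, for nonnegative losses, linearizations
truncated at zero as in \citet{AD19}.

\section{Conclusion and future directions}

We have proved the tracking regret bound for DMD from one comparison of
function values and one telescoping sum. Three estimates from the original
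proof remain, each tied to a hypothesis of the theorem: the minimum of a
quadratic, contractivity, and a Lipschitz bound. The steps that connected
them are replaced as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.47\textwidth}p{0.43\textwidth}}
\hline
\citet{HW13} & This paper\\
\hline
A subgradient of $r$ at $\ttheta_{t+1}$, supplied by the optimality theorem
for nonsmooth constrained problems
& The definition of a minimizer, used along a segment\\
The three-point identity
& $\psi(\theta)$ cancels in a difference\\
Adding and subtracting terms to isolate three remainders
& One chain of inequalities\\
The correction $\diam\sum_t(1/\eta_{t+1}-1/\eta_t)$
& The sign of the potential\\
\hline
\end{tabular}
\end{center}

Hall and Willett also raised the question of a similar bound for a variant
of regularized dual averaging. Our proof of the theorem uses only the lemma
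and the range and Lipschitz constant of $P_t$. For any other algorithm, it
would therefore suffice to find a potential with these three properties.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $x=\htheta_t$, $y=\ttheta_{t+1}$ and
$h(\theta)=f_t(x)+\ave{\nabla f_t(x),\theta-x}+r(\theta)$. The subgradient
inequalities at $x$ for $r$ and for $f_t$ give, respectively, the two sides
of
\begin{equation}\label{eq:sandwich}
\ell_t(x)-G_\ell\|\theta-x\|\;\le\;h(\theta)\;\le\;\ell_t(\theta).
\end{equation}
The function
\[
F(\theta)\deq h(\theta)+\frac{D(\theta\|x)-D(\theta\|y)}{\eta_t}
\]
is convex, because $\psi(\theta)$ cancels and leaves the fraction affine. By
\eqref{eq:dmd1}, $y$ minimizes $F+D(\cdot\|y)/\eta_t$ over $\Theta$. Hence,
for $z=y+\lambda(\theta-y)$ and $\lambda\downarrow0$,
\[
F(y)\le F(z)+D(z\|y)/\eta_t
\le F(y)+\lambda\,[F(\theta)-F(y)]+o(\lambda),
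\]
where $D(z\|y)=o(\lambda)$ because $\psi$ is differentiable at $y$. It
follows that $F(y)\le F(\theta)$, and so
\begin{align*}
\ell_t(x)-\frac{\eta_tG_\ell^2}{2\sigma}
&\le\ell_t(x)-G_\ell\|y-x\|+\frac{\sigma}{2\eta_t}\|y-x\|^2
&&\text{(minimum of a quadratic)}\\
&\le F(y)\;\le\;F(\theta)
&&\text{(by \eqref{eq:sandwich} and \eqref{eq:strong})}\\
&\le\ell_t(\theta)+P_t(\theta)-\frac{D(\theta\|y)-\diam}{\eta_t}
&&\text{(by \eqref{eq:sandwich}).}
\end{align*}
The last fraction is nonpositive, so it does not increase when $\eta_t$ is
lowered to $\eta_{t+1}$. By \eqref{eq:contract}, it also does not increase
when $\Phi_t$ is applied to $\theta$ and $y$. Since
$\Phi_t(y)=\htheta_{t+1}$, it is at least $P_{t+1}(\Phi_t(\theta))$.
\end{proof}

\end{document}
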